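# Arc-consistency with a number of dual solutions independent of the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a weighted global constraint on $n$ variables has an ideal linear formulation, the reduced costs of $n$ dual solutions enforce Arc-Consistency (AC), as shown by Claus, Cambazard, Apeloig and Hoppenot. We prove that $n$ can be replaced by a function of the degeneracy $d$, the dimension of the set of optimal reduced cost vectors. This dimension never exceeds the number of constraints other than the domain equations. For every ideal formulation, $\exp(O(\sqrt d\,\log^{3/2}(d+2)))$ dual solutions provide all exact reduced costs. For totally unimodular formulations with $d\ge1$, $9d$ solutions are enough. For network formulations the sharp bound is $d+1$. With integer costs and a fixed gap to the upper bound, every ideal formulation admits a bound for AC that is polynomial in $d$. Some ideal formulations require $(d/3)^3$ solutions. We also reduce the time needed for AC on weighted stable sets of a chordal graph to linear.

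## 1. Introduction

Reduced costs have been used to discard variables since Dantzig et al. (1954), and Focacci et al. (1999) made them a standard filtering tool of constraint programming. The values removed depend on the dual solution at hand. Several authors therefore search for good dual solutions or combine many of them (Sellmann, 2004; de Lima et al., 2023; Yamagishi et al., 2026).

Guarantees are known when the formulation is ideal. For a constraint without costs, German et al. (2017) obtain AC from one linear program. Claus et al. (2020) treat the minimum weight alldifferent constraint, and Claus et al. (2022) treat all constraints with assignment costs. The latter paper, which is our starting point, proves that $n$ optimal dual solutions always provide all exact reduced costs. It also gives an assignment instance where $n$ are needed. We know of no better general bound.

Several dual solutions are useful only when the optimal reduced costs are not unique. It is thus natural to measure an instance by the dimension $d$ of the polytope of optimal reduced cost vectors. For an arbitrary linear program, $d$ gives no bound: a polygon can have any number of vertices, each being the only maximizer of some reduced cost.

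Our first contribution is to show that ideal formulations behave differently. Let $\kappa\le n$ be the least number of optimal dual solutions that provide all exact reduced costs.

- For every ideal formulation, $\kappa\le\exp(O(\sqrt d\,\log^{3/2}(d+2)))$, whatever the number of variables, the domains and the costs (Theorem 1).
- If the upper bound exceeds the optimum by $\gamma$, then $\binom{d+\gamma+1}{\gamma+1}$ dual solutions enforce AC (Theorem 2).
- For totally unimodular formulations, $\kappa\le\max(1,9d)$. For network formulations, $\kappa\le d+1$ (Theorem 3).
- Some ideal formulations have $\kappa=(d/3)^3$ (Property 3).

The worst case of Claus et al. (2022) has $d=n-1$. The bound $d+1$ is therefore sharp, and nothing is gained on that instance. The gain appears when many variables are linked by few constraints. For example, Boolean variables subject to $m$ totally unimodular constraints need at most $9m$ dual solutions, even when there are $\Theta(m^2)$ distinct columns.

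For networks, our grouping of the values is the one implicit in the shortest path propagators of Régin (2002) and Sellmann (2002). Its extension to totally unimodular matrices uses the decomposition of Seymour (1980). Theorem 1 combines a structural property of ideal formulations (Lemma 3) with methods developed for the log-rank conjecture (Nisan and Wigderson, 1995; Lovett, 2016; Hunter et al., 2024).

Our second contribution concerns weighted stable sets in a chordal graph $(U,E)$ with set of maximal cliques $\mathcal Q$. Claus et al. (2022) enforce AC in time $O(|\mathcal Q||E|)$. We obtain $O(|U|+|E|)$ (Theorem 4).

Sections 2 and 3 fix the notation. Section 4 proves the bounds and Section 5 discusses how to compute the dual solutions. Chordal graphs are treated in Section 6. One lemma on matrices is proved in the Annex.

## 2. Preliminaries on Arc-Consistency

Let $C$ be a constraint on variables $X_1,\dots,X_n$ with finite domains. A **pair** is a variable together with a value of its domain, and $B$ is the set of pairs. A **support** is a solution of $C$, viewed as a set of $n$ pairs. Each pair $e$ has a cost $c_e\in\mathbb Z$. The weighted constraint requires a support of total cost at most an integer $\overline Z$.

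Let $z^*$ be the least cost of a support, and $z^*_{|e}$ the least cost of a support containing $e$. The **exact reduced cost** of $e$ is $R_e=z^*_{|e}-z^*$. Enforcing AC means removing the pairs with $z^*+R_e>\overline Z$.

For a vector $v$ and a set $Y$, we write $v(Y)=\sum_{e\in Y}v_e$. The characteristic vector of $Y$ is $\mathbf 1_Y$.

## 3. Linear programs and their degeneracy

After adding slack variables, a formulation and its dual read
$$(\mathcal P)\quad \min\{cx: Ax=b,\ x\ge0\},\qquad\qquad(\mathcal D)\quad\max\{ub: uA\le c\}.$$
The columns are indexed by $J\supseteq B$, and vectors indexed by $B$ are extended by zeros. The formulation is assumed **ideal**: its feasible region $L$ is a polytope whose vertices, restricted to $B$, are the characteristic vectors of the supports.

**Assumption 1.** Every coordinate $x_j$ is positive at some point of $L$.

For pairs, this is the assumption of Claus et al. (2022) that $C$ has been made arc-consistent without costs. For slack variables, it means that inequalities which are tight on all of $L$ are written as equations.

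Let $K=\{c-uA: u\text{ optimal for }(\mathcal D)\}$. For $r\in K$ and $x\in L$,
$$cx=z^*+rx.\tag{1}$$
Hence $K$ is a polytope, and $0\le r_e\le R_e$ for every pair $e$.

**Definition 1 (Exact sets, degeneracy).** A pair $e$ is **exact at** $r\in K$ if $r_e=R_e$. A set of pairs is **exact** if its pairs are all exact at a common point of $K$. A family of optimal dual solutions is **complete** if every pair is exact for one of them. We denote by $\kappa$ the least size of a complete family. The **degeneracy** is $d=\dim K$.

Let $V$ be the linear space parallel to $K$, and let $a_j$ be the linear form $v\mapsto v_j$ on $V$. Let $O$ be the set of columns that are positive in some optimal solution of $(\mathcal P)$.

**Property 1 (Value of the degeneracy).** *The polytope $K$ is the nonnegative part of its affine hull. The forms $a_j$ have the same linear dependencies as the columns $A_j$ taken modulo the span of $A_O$, and*
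$$d=\operatorname{rank}A-\operatorname{rank}A_O .$$
*If $(\mathcal P)$ consists of the $n$ domain equations and $m$ other rows, then $d\le m$.*

*Proof.* By complementary slackness, $K$ consists of the vectors $r=c-uA\ge0$ that vanish on $O$. By strict complementarity, one of them is positive outside $O$. So $V=\{uA:uA_O=0\}$, and the first claims follow. The positive coordinates of an optimal vertex index at least $n$ independent columns of $A_O$, which gives $d\le m$. ∎

**Example 1.** For the assignment formulation of MinWAllDiff with $n$ values, $\operatorname{rank}A\le2n-1$, so $d\le n-1$.

For a global cardinality constraint with costs and $k$ values, a value contributes one row if its two bounds coincide. Otherwise it contributes two rows, one of which has a positive slack at any given optimal vertex. Hence $d\le k$, for any number of variables.

## 4. Analysis

### 4.1. Tight sets

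A set $Y\subseteq B$ is **tight at** $r\in K$ if $r$ maximizes $r'(Y)$ over $r'\in K$. Because the formulation is ideal, tight sets describe all the nonnegative directions in which $r$ is optimal.

**Lemma 1 (Decomposition into tight sets).** *Let $w\in\mathbb R^B_+$ and let $r$ maximize $wr$ over $K$. Then $w$ is a nonnegative combination of characteristic vectors of sets tight at $r$. Moreover, $\max_{r'\in K}r'_e=R_e$ for every pair $e$.*

The second claim is Property 3 of Claus et al. (2022).

*Proof.* The optimality conditions of $\max\{w(c-uA):uA\le c,\ ub=z^*\}$ give $y\ge0$ and $\theta\in\mathbb R$ with $A(w+y)=\theta b$ and $ry=0$. Adding to $y$ a large multiple of an optimal solution of $(\mathcal P)$, we may assume $\theta>0$. Then $x=w+y$ equals $\sum_i\lambda_ix^i$ for some vertices $x^i$ of $L$ and some $\lambda_i>0$.

Let $N=\{j:r_j>0\}$. We have $x=w$ on $N$, so every $x^i$ vanishes on $N\setminus B$. Let $S_i$ be the support encoded by $x^i$. Every set $Y$ with $S_i\cap N\subseteq Y\subseteq S_i$ is tight, because (1) gives, for all $r'\in K$,
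$$r'(Y)\le r'x^i=rx^i=r(Y).$$
The vector $\sum_i\lambda_i\mathbf 1_{S_i}$ is at least $w$, with equality on $N$. Keep each $e\in S_i$ independently with probability $w_e/x_e$. The resulting sets are tight, and taking expectations gives the decomposition.

If $w=\mathbf 1_{\{e\}}$, some $S_i$ contains $e$ and no other element of $N$. By (1) it costs $z^*+r_e$, so $R_e\le r_e$. ∎

**Lemma 2 (Recognizing vectors of $V$).** *Let $H\subseteq B$, $r\in K$ and $v\in\mathbb R^H$. Suppose that $v(T)\le0$ for every $T\subseteq H$ tight at $r$, and that every element of $H$ belongs to such a set with $v(T)=0$. Then $v$ is the restriction of a vector of $V$.*

*Proof.* Consider the polyhedral cone in $\mathbb R^H$ generated by the restrictions of $r'-r$, for $r'\in K$, and by the negatives of the unit vectors. By Lemma 1, its polar is generated by the vectors $\mathbf 1_T$ with $T\subseteq H$ tight. So $v$ belongs to the cone, and $v\le v'$ on $H$ for some $v'=\lambda(r'-r)$ with $\lambda\ge0$ and $r'\in K$.

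If $T$ is tight and $v(T)=0$, then $v'(T)\le0$ forces $v=v'$ on $T$. These sets cover $H$. ∎

Let $\mathcal F$ be the space of functions on $B$ spanned by the constants and the restrictions of the vectors of $V$. Its dimension is at most $d+1$. The next lemma isolates an exact set by means of an integer function of small average.

**Lemma 3 (Isolating an exact set).** *Let $\beta$ be a probability measure that is positive exactly on $H\subseteq B$. There is $g\in\mathcal F$ such that:*

1. *$g$ takes nonnegative integer values on $H$;*
2. *$\sum_{e\in H}\beta_eg(e)\le4$;*
3. *the set $\{e\in H:g(e)=0\}$ is nonempty and exact.*

*Proof.* If $H$ is exact, take $g=0$. Otherwise let $\delta(Y)=R(Y)-\max_{r\in K}r(Y)$. This number is nonnegative, and it vanishes if and only if $Y$ is exact. Among the non-exact subsets of $H$ of minimum size, choose $Y$ with $\delta(Y)$ maximum. By Lemma 1, $Y$ has two distinct elements $p$ and $q$.

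Choose $r\in K$ by maximizing first $r(Y\setminus\{q\})$, then $r_q$, then $\beta r$. Tight and exact will refer to this point. All pairs of $Y\setminus\{q\}$ are exact. For large $M$, the point $r$ is optimal in both directions
$$M\mathbf 1_{Y\setminus\{q\}}+\mathbf 1_{\{q\}}\qquad\text{and}\qquad w=M^2\mathbf 1_{Y\setminus\{q\}}+M\mathbf 1_{\{q\}}+\beta .$$
Lemma 1, applied to the first direction, gives a tight subset of $Y$ containing $q$. Adding exact pairs preserves tightness, so $Y$ is tight. Every tight set $T$ satisfies $\delta(T)=\sum_{e\in T}(R_e-r_e)$. In particular, $R_q-r_q=\delta(Y)$.

Define $v$ on $H$ by
$$v_e=\begin{cases}2&\text{if }e=q,\\0&\text{if }e\in Y\setminus\{p,q\},\\-2&\text{for all other exact pairs, including }p,\\-1&\text{for all remaining pairs.}\end{cases}$$
Suppose that a tight set $T\subseteq H$ has $v(T)>0$. Then $T$ contains $q$, and it consists of elements of $Y\setminus\{p\}$ and at most one pair of value $-1$. If there is no such pair, then $|T|<|Y|$ and $\delta(T)>0$. If there is one, then $|T|\le|Y|$ and $\delta(T)>\delta(Y)$. Both cases contradict the choice of $Y$. Thus $v(T)\le0$ for all tight $T\subseteq H$.

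By Lemma 1, $w=\sum_i\lambda_i\mathbf 1_{T_i}$ with $\lambda_i>0$ and tight sets $T_i$ whose union is $H$. Raise the coordinates of $v$ one at a time, each as far as the inequalities $v(T)\le0$ allow. Every increment is a finite integer. The final vector satisfies the hypotheses of Lemma 2. Its values on $Y$ have not changed, because $v(Y)=0$ from the start.

Take $g=v+2$ on $H$. It is a nonnegative integer function, it vanishes at $p$, and it vanishes only on exact pairs. Finally, $v(T_i\setminus Y)\le-v(T_i\cap Y)\le2$ for every $i$, so
$$\sum_{e\in H\setminus Y}\beta_ev_e=\sum_i\lambda_i\,v(T_i\setminus Y)\le2\sum_i\lambda_i|T_i\setminus Y|=2\beta(H\setminus Y).$$
Since $v\le2$ on $Y$, the average of $g$ is at most $4$. ∎

### 4.2. A bound for all ideal formulations

If all exact sets are small, Lemma 3 produces many integer functions of small average in a space of low dimension. We limit their number with the following lemma, proved in the Annex. It is an unbalanced version of Theorem 1.13 of Hunter et al. (2024), which treats the case $\sigma_1=\sigma_2$ without the logarithmic loss in the exponent.

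**Lemma 4 (Constant submatrices).** *There is an absolute constant $C_0\ge1$ with the following property. Let $M$ be a nonnegative integer matrix of rank at most $k$, where $k\ge1$. Let $\alpha_0$ and $\beta_0$ be positive probability measures on its rows and columns, under which the average entry is at most $6$. Let $\sigma_1,\sigma_2\ge1$ satisfy $\sigma_1\sigma_2\ge k$. Then $M$ has a constant submatrix whose rows have measure at least $(2k)^{-C_0\sigma_1}$ and whose columns have measure at least $(2k)^{-C_0\sigma_2}$.*

**Theorem 1 (Complete families independent of $n$).** *Every ideal formulation of degeneracy $d$ has a complete family of at most*
$$\exp\big(O(\sqrt d\,\log^{3/2}(d+2))\big)$$
*optimal dual solutions. The implied constant is absolute.*

*Proof.* If $d=0$, one solution is enough by Lemma 1. Otherwise set
$$D=d+1,\qquad\ell=\ln(2D),\qquad\rho=\min(1,\ell^{3/2}/\sqrt D).$$
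Let $\mu_0$ be a probability measure on $B$. Steps 1 to 3 find an exact set of large measure.

*Step 1: restricting the measure.* For $H\subseteq B$, let $\mathcal F_H$ be the space of restrictions of $\mathcal F$ to $H$. Among the nonempty sets on which $\mu_0$ is positive, choose $H$ maximizing $\mu_0(H)\exp(-\rho\dim\mathcal F_H)$. Then $\mu_0(H)\ge\exp(-\rho D)$. Let $\mu$ be $\mu_0$ conditioned on $H$. By maximality,
$$\mu(S)\le\exp(-\rho j)\quad\text{if a $j$-dimensional subspace of $\mathcal F_H$ vanishes on }S\subseteq H.\tag{2}$$
In particular, every nonzero function of $\mathcal F_H$ is nonzero on a set of measure at least $1-\exp(-\rho)\ge\rho/2$.

*Step 2: removing exact sets.* Let $\eta$ be the largest $\mu$-measure of an exact set, and let $N=\lfloor\rho/(4\eta)\rfloor$. We shall bound $N$ from above, so assume $N\ge1$.

Start with $H_0=H$. For $i=1,\dots,N$, apply Lemma 3 to $\mu$ conditioned on $H_{i-1}$. Let $g_i\in\mathcal F_H$ be the resulting function, and obtain $H_i$ by removing its zeros from $H_{i-1}$. The last set $H'=H_N$ has measure at least $1-\rho/4\ge3/4$.

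No $g_i$ is zero, since $\mu(H_{i-1})>\eta$. The functions are distinct: for $i<j$, the function $g_j$ has a zero in $H_{j-1}$, where $g_i\ge1$.

By Step 1, every nonzero function of $\mathcal F_H$ is nonzero on a subset of $H'$ of measure at least $\rho/4$. So $\|g\|=\sum_{e\in H'}\mu_e|g(e)|$ is a norm on $\mathcal F_H$. We have $\|g_i\|\le4$, and integrality on $H'$ gives $\|g_i-g_j\|\ge\rho/4$ for $i\ne j$. Comparing volumes of balls, we obtain:
$$\text{a subspace of dimension $k$ contains at most $(33/\rho)^k$ of the }g_i.\tag{3}$$

*Step 3: counting the functions.* Set $\sigma_1=4C_0\ell/\rho$ and $\tau=2C_0\sigma_1\ell$. Choose a nonempty subfamily $\mathcal G$ of the $g_i$ maximizing $|\mathcal G|/k^\tau$, where $k$ is the dimension of its span. Then $|\mathcal G|\ge ND^{-\tau}$. Moreover, every subfamily of $\mathcal G$ with more than $2^{-\tau}|\mathcal G|$ members spans a space of dimension greater than $k/2$.

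Consider the matrix $(g(e))$ for $g\in\mathcal G$ and $e\in H'$. Give its rows the uniform measure and its columns the measure $\mu$ conditioned on $H'$. Its rank is at most $k$ and its average is at most $16/3$. Lemma 4, with $\sigma_2=1+k/\sigma_1$, gives a constant submatrix $\mathcal G'\times S$ such that
$$|\mathcal G'|\ge\exp(-C_0\sigma_1\ell)|\mathcal G|>2^{-\tau}|\mathcal G|,\qquad\mu(S)\ge\tfrac34\exp(-C_0\ell-\rho k/4).$$
Subtract the constant entry from the functions of $\mathcal G'$. The resulting functions vanish on $S$ and span a space of dimension at least $k/2-1$. By (2),
$$\rho(k/2-1)\le C_0\ell+\rho k/4+\ln(4/3),$$
so $k=O(\ell/\rho)$. Now (3) gives
$$\ln N\le\tau\ln D+k\ln(33/\rho)=O(\ell^3/\rho).$$
Since $\eta>\rho/(4(N+1))$, also when $N=0$, some exact set has $\mu_0$-measure at least
$$\eta_0=\exp\big(-O(\rho D+\ell^3/\rho)\big)=\exp\big(-O(\sqrt D\,\ell^{3/2})\big).$$

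*Step 4: covering all pairs.* The points at which a pair $e$ is exact form a face $K_e$ of $K$, so every exact set is exact at a vertex. As $\mu_0$ was arbitrary, the minimax theorem gives a distribution on the vertices of $K$ under which every $K_e$ has probability at least $\eta_0$.

If a set of points is shattered by faces of $K$, each point lies outside the affine hull of the others. So the faces have VC-dimension at most $D$. The $\varepsilon$-net theorem (Haussler and Welzl, 1987) states that, in a set system of VC-dimension at most $D$, all sets of probability at least $\varepsilon$ can be met by $O((D/\varepsilon)\log(2D/\varepsilon))$ points. Taking $\varepsilon=\eta_0$ gives the required complete family. ∎

### 4.3. A polynomial bound for small gaps

To remove a pair, its reduced cost only has to exceed the gap $\overline Z-z^*$. For small gaps this leads to a much smaller family.

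**Theorem 2 (Truncated reduced costs).** *For every ideal formulation and every integer $h\ge0$, there are at most $\binom{d+h}{h}$ optimal dual solutions such that each pair $e$ has reduced cost at least $\min(R_e,h)$ in one of them. In particular:*

- *if $\gamma=\overline Z-z^*\ge0$, then $\binom{d+\gamma+1}{\gamma+1}$ dual solutions enforce AC;*
- *if $W=\max_eR_e$, then $\kappa\le\binom{d+W}{W}$.*

*Proof.* We first show that every pair $e$ is exact at a point of $K$ that is integral on $B$. Let $\pi\in\mathbb Z^B_+$ be such that $K_\pi=\{r\in K:r\ge\pi\}$ is nonempty. The optimum for the costs $c-\pi$ is at most $z^*$ because $\pi\ge0$, and at least $z^*$ because $K_\pi\neq\emptyset$. Hence $K_\pi-\pi$ is the polytope of optimal reduced costs for $c-\pi$. By Lemma 1, the maximum of $r_f$ over $K_\pi$ is an integer for every pair $f$.

Start from $\pi=0$ and go through the pairs $f$, beginning with $e$. Each time, replace $\pi_f$ by this maximum. Any point of the final set $K_\pi$ equals $\pi$ on $B$, and $\pi_e=R_e$.

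Now build a family $r^1,r^2,\dots$ of such points. As long as some pair $e_j$ has not reached $h_j=\min(R_{e_j},h)$ at a previous point, add a point $r^j$ that is integral on $B$ and at which $e_j$ is exact. The polynomial
$$P_j(r)=\prod_{t=0}^{h_j-1}(r_{e_j}-t)$$
vanishes at $r^1,\dots,r^{j-1}$ and not at $r^j$. These polynomials are therefore linearly independent on the affine hull of $K$. They have degree at most $h$, so there are at most $\binom{d+h}{h}$ of them. ∎

### 4.4. A linear bound for totally unimodular formulations

A **positive circuit** of a family of vectors is a minimal dependent subfamily whose dependency has positive coefficients. The next property is a local counterpart of the incompatibility condition of Claus et al. (2022).

**Property 2 (Sets meeting each circuit at most once).** *Suppose that no positive circuit of $(a_j)_{j\in J}$ contains two elements of $I\subseteq B$. Then all pairs of $I$ are exact at every point that maximizes $r(I)$ over $K$.*

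*Proof.* Let $r$ be a maximizer. By Property 1 and the optimality conditions, there is $y\ge0$ with $ry=0$ such that $\mathbf 1_I+y$ is a dependency of the $a_j$. It is a sum of nonnegative dependencies supported on positive circuits.

Given $e\in I$, one of them, say $\zeta$, has $\zeta_e>0$. Its other columns lie outside $I$, so they have $y_j>0$ and $r_j=0$. For every $r'\in K$ we get $\zeta_er'_e\le\zeta r'=\zeta r=\zeta_er_e$. Lemma 1 gives $r_e=R_e$. ∎

It remains to colour the columns so that no positive circuit repeats a colour. We use three facts about regular matroids, for which see also Oxley (2011).

- Two totally unimodular representations of a matroid have the same dependencies, up to changing the signs of columns (Camion's theorem). Their reductions modulo 2 represent the same matroid.
- A regular matroid is graphic, cographic, isomorphic to the matroid $R_{10}$ (rank 5, ten elements), or a $k$-sum of two regular matroids $M_1,M_2$ with $k\le3$ (Seymour, 1980). In a $k$-sum, the ground set is a disjoint union $E_1\cup E_2$, and $M_i$ has ground set $E_i\cup T$, with $T$ spanned by $E_i$. For $k=1,2,3$ respectively, $T$ is empty, one non-loop element or a triangle, and $|E_i|$ is at least $1$, $2$ or $4$.
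- Such a sum is obtained by deleting $T$ from the generalized parallel connection of $M_1$ and $M_2$. This connection is regular, has $M_1$ and $M_2$ as restrictions, and has rank $\operatorname{rank}M_1+\operatorname{rank}M_2-(k-1)$ (Brylawski, 1975).

**Lemma 5 (Colouring).** *Let $E$ be the set of nonzero columns of a totally unimodular matrix of rank $t\ge1$. Put $\chi(1)=2$, $\chi(2)=3$ and $\chi(t)=9(t-2)$ for $t\ge3$. The vectors of $E\cup(-E)$ can be coloured with $\chi(t)$ colours so that no positive circuit repeats a colour. If the matroid of $E$ is graphic, $t+1$ colours are enough.*

*Proof.* Parallel columns are equal up to sign, so we may assume that the matroid $M$ of $E$ is simple. By the first fact, we may use any totally unimodular representation.

If $M$ is graphic, represent it by a connected graph on $t+1$ vertices. The vectors are the two orientations of each edge, and positive circuits are directed cycles. Colour each arc by its tail. This covers all regular matroids of rank at most 3.

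Let $t\ge4$ and use induction on $t$. A simple cographic matroid has at most $3t-3$ elements, and $6t-6\le\chi(t)$. For $R_{10}$ we have $20\le\chi(5)$. In both cases every vector can receive its own colour.

Otherwise $M$ is a $k$-sum of matroids of ranks $t_1$ and $t_2$. Since $M$ is simple and binary, the bounds on $|E_i|$ give $t_i\ge k$. Hence $t_i<t$. For $k=1$, each circuit lies in one part, and we use the same colours on both parts.

For $k=2,3$, take a totally unimodular representation of the parallel connection. Colour $\pm(E_1\cup T)$ and $\pm(E_2\cup T)$ by induction, with disjoint sets of colours, and keep the colours of $\pm E_1$ and $\pm E_2$. From $t=t_1+t_2-k+1$ and $t_i\ge k$ we get $\chi(t_1)+\chi(t_2)\le\chi(t)$.

Only the positive circuits $\Gamma=\Gamma_1\cup\Gamma_2$ that meet both parts remain to be checked. Modulo 2, the vectors of $\Gamma_1$ and those of $\Gamma_2$ have the same sum, which is nonzero. By the rank formula, this sum lies in the binary span of $T$, so it is the reduction of some $a\in T$. Thus $\Gamma_1\cup\{a\}$ and $\Gamma_2\cup\{a\}$ are circuits.

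Over the reals, the spans of $\Gamma_1$ and $\Gamma_2$ meet in a line. This line contains $a$, and it contains the two opposite partial sums of the positive dependency of $\Gamma$. Hence each $\Gamma_i$ forms a positive circuit with $a$ or with $-a$, and its colours are distinct. ∎

A formulation is a **network formulation** if $A$ is totally unimodular and its column matroid is graphic. Assignments, paths and capacitated flows are of this kind.

**Theorem 3 (Linear bound).** *If $A$ is totally unimodular, then $\kappa\le\max(1,9d)$. For a network formulation, $\kappa\le d+1$, and this bound is sharp for every $d$.*

*Proof.* The case $d=0$ follows from Lemma 1. Otherwise, pivot on a basis of the columns $A_O$ and delete the pivot rows. By Property 1, the resulting matrix has rank $d$ and represents the $a_j$. It is totally unimodular, and it is graphic if $A$ is.

Colour each pair by the colour of its column in Lemma 5, and colour zero columns arbitrarily. A positive circuit with at least two elements contains neither a zero column nor two equal columns. By Property 2, every colour class is exact.

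The assignment instance in Property 6 of Claus et al. (2022) needs as many dual solutions as it has variables. By Example 1, that number is at least $d+1$, so equality holds. ∎

**Example 2 (continued).** The global cardinality constraint with costs and $k$ values has a complete family of $k+1$ dual solutions, for any number of variables.

### 4.5. A lower bound

The linear bound does not extend to all ideal formulations. The next property also shows that the bound $\binom{d+W}{W}$ has the right order for $W=3$.

**Property 3 (Cubic lower bound).** *For every $s\ge2$, there is an ideal formulation with $d=3s$, $W=3$ and $\kappa=s^3$.*

*Proof.* Let $\Omega=\{1,\dots,s\}^3$ and $\Omega_{\alpha i}=\{e\in\Omega:e_\alpha=i\}$. Take Boolean variables $y_e$ for $e\in\Omega$, and $\xi_{\alpha l}$ for $1\le\alpha\le3$ and $1\le l\le8$. Write $t_\alpha=\sum_l\xi_{\alpha l}-4$. The supports are the Boolean solutions of
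$$t_\alpha\ge\tfrac12y(\Omega),\qquad t_\alpha\ge y(\Omega_{\alpha i})\qquad(1\le\alpha\le3,\ 1\le i\le s).\tag{4}$$
The cost is $\sum\xi_{\alpha l}=12+t_1+t_2+t_3$.

Value 1 of each $y_e$ has exact reduced cost 3, and all other pairs have exact reduced cost 0. For $e\ne f$, some support with $y_e=y_f=1$ has $t_1+t_2+t_3\le5$. By (1), these two pairs are never exact together. Hence $\kappa=s^3$ for any ideal formulation.

To compute $d$, we first show that the cone $\Lambda$ of all $(y,t)$ satisfying (4) and $y\ge0$ is generated by images of supports. Let $h_\alpha(y)$ be the least value of $t_\alpha$ allowed by (4). The hyperplanes $y(\Omega_{\alpha i})=y(\Omega\setminus\Omega_{\alpha i})$ cut the nonnegative orthant into cones on which all three functions $h_\alpha$ are linear.

Let $y$ span an extreme ray of one of these cones, and let $Y=\{e:y_e>0\}$. For each $\alpha$, at most two of the hyperplanes contain $y$. If there are two, their equations agree on $Y$ up to sign. So the restriction of $y$ to $Y$ spans the kernel of a matrix with entries $\pm1$ and at most three rows. Either $|Y|=1$, or the columns of this matrix form a positive circuit.

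Three pairwise nonparallel vectors with entries $\pm1$ are independent. Such a circuit therefore consists of two opposite vectors, or of one vector on each of the four diagonals of the 3-cube. In both cases its coefficients are equal. Thus $y$ is a multiple of $\mathbf 1_Y$ with $|Y|\in\{1,2,4\}$, and each $h_\alpha(\mathbf 1_Y)$ is an integer between 1 and 4. The cone $\Lambda$ is generated by these vectors $(\mathbf 1_Y,h(\mathbf 1_Y))$ and the three unit vectors in $t$, all of which come from supports.

Let $x^0$ be the optimal point with $y=0$ and $\xi=\frac12$. From $x^0$ one can move within the convex hull of the supports in every direction that preserves $y$ and $t$. So the tangent cone of this hull at $x^0$ is exactly the cone defined by (4) and $y\ge0$.

Take the formulation made of the domain equations, (4), nonnegativity and all remaining facets. These remaining facets are slack at $x^0$. By complementary slackness, the points of $K$ correspond to the identities
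$$\sum_\alpha t_\alpha=\sum_\alpha\Big[u_{\alpha0}\big(t_\alpha-\tfrac12y(\Omega)\big)+\sum_{i=1}^su_{\alpha i}\big(t_\alpha-y(\Omega_{\alpha i})\big)\Big]+\sum_er_ey_e$$
with $u,r\ge0$. Such an identity holds if and only if $\sum_{i=0}^su_{\alpha i}=1$ for each $\alpha$ and $r_e=\sum_\alpha(u_{\alpha0}/2+u_{\alpha e_\alpha})$. So $K$ is affinely equivalent to a product of three simplices of dimension $s$, and $d=3s$. ∎

## 5. LP based algorithms

For totally unimodular formulations, Theorem 3 gives the following algorithm.

1. Compute $z^*$ and a strictly complementary solution, which identifies $O$.
2. Contract $O$ and colour the pairs as in Lemma 5. For a network, this means grouping the arcs by their tails in the contracted graph. In general, the decomposition can be found in polynomial time (Truemper, 1990).
3. For each colour class $I$, maximize $r(I)$ over $K$ and remove every pair with $z^*+r_e>\overline Z$.

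Step 3 solves the program $(\mathcal D^z_{\mathcal I})$ of Claus et al. (2022). If there are more than $n$ colours, their partition by domains can be used instead.

Theorem 1 is an existence result, and we do not claim an efficient way to reach its bound. For small $d$, random directions give a simple substitute. The volume argument is that of Danzer and Grünbaum (1962).

**Property 4 (Random directions).** *Consider any ideal formulation. Draw $a$ uniformly in $P=\operatorname{conv}\{a_e:e\in B\}$, and take a point of $K$ that is optimal in direction $a$. Each pair is exact at this point with probability at least $2^{-d}$. Hence $\lceil2^d\ln(2|B|)\rceil$ independent draws give a complete family with probability at least $1/2$.*

*Proof.* With probability at least $2^{-d}$, the form $a$ lies in the relative interior of $(a_e+P)/2$. Then $a=\sum_fw_fa_f$ for convex weights with $w_e>1/2$. In the decomposition of Lemma 1, the sets containing $e$ have total weight $w_e$. Those containing another pair have total weight at most $1-w_e$. So $\{e\}$ is tight, which means that $e$ is exact. A union bound gives the last claim. ∎

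## 6. Application to the maximum Weighted Independent Set in chordal graphs

Let $G=(U,E)$ be a chordal graph with vertex weights $w$. The constraint MaxWIS has one Boolean variable per vertex and requires a stable set of weight at least $\underline Z$. Grounded variables are eliminated in linear time: we fail if two adjacent vertices are grounded to 1, and otherwise delete all grounded vertices and the neighbours of those grounded to 1. These neighbours lose value 1, and $\underline Z$ is adjusted.

The **loss** of a stable set $S$ is $z^*-w(S)$, where $z^*$ is now the maximum weight. Let $R_{v1}$ and $R_{v0}$ be the least loss of a stable set that contains $v$ and that avoids $v$, respectively. Value $j$ of $v$ is consistent if and only if $z^*-R_{vj}\ge\underline Z$.

Claus et al. (2022) run the algorithm of Frank (1976) once per maximal clique. We run it once and correct its reduced costs in one backward pass. Two-pass schemes of this kind are classical on junction trees (Dawid, 1992), and the same quantities were studied on trees as tolerances (Goldengorin et al., 2013).

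Fix a perfect elimination ordering. Let $N^+(v)$ be the set of neighbours that follow $v$, and let $Q_v=\{v\}\cup N^+(v)$, which is a clique. Frank's forward phase computes, in this order,
$$w'_v=w_v-\sum_{x:\,v\in N^+(x)}u_x,\qquad u_v=\max(w'_v,0),\qquad r_v=\max(-w'_v,0).$$
Let $b_v$ be the least loss of a stable set that avoids $N^+(v)$.

**Lemma 6 (Backward recurrence).** *For every vertex $v$,*
$$R_{v1}=b_v+r_v,\qquad R_{v0}=\min\Big(b_v+u_v,\ \min_{x\in N^+(v)}R_{x1}\Big).$$
*If $N^+(v)$ is empty, then $b_v=0$. Otherwise, if $p$ is the first vertex of $N^+(v)$, then*
$$b_v=\min\Big(b_p+u_p,\ \min_{x\in Q_p\setminus N^+(v)}R_{x1}\Big).\tag{5}$$
*Empty minima are $+\infty$.*

*Proof.* We have $\sum_{x:\,v\in Q_x}u_x=w_v+r_v$. So every stable set $S$ satisfies
$$\sum_vu_v-w(S)=\sum_{v\in S}r_v+\sum_{v:\,Q_v\cap S=\emptyset}u_v.$$
On the right, the term of a vertex $v$ is nonnegative and depends only on the part of $S$ from $v$ onwards.

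Any stable set of a suffix of the ordering can be extended so that all earlier terms vanish. Going backwards, add $v$ exactly when $u_v>0$ and no vertex of $N^+(v)$ has been chosen. Hence $z^*=\sum_vu_v$, and the right side is the loss. It also follows that $b_v$ is the least sum of the terms after $v$, over the stable sets of that suffix which avoid $N^+(v)$.

Including $v$ then adds $r_v$, and omitting it adds $u_v$. So $R_{v1}=b_v+r_v$, and $b_v+u_v$ is the least loss of a stable set that avoids $Q_v$.

A stable set avoids $v$ if and only if it avoids $Q_v$ or contains a vertex of $N^+(v)$. This gives $R_{v0}$. Since $N^+(v)\subseteq Q_p$, a stable set avoids $N^+(v)$ if and only if it avoids $Q_p$ or contains a vertex of $Q_p\setminus N^+(v)$. This gives (5). ∎

**Theorem 4 (Arc-consistency in linear time).** *AC for MaxWIS on a chordal graph can be enforced with $O(|U|+|E|)$ elementary operations, counting additions and comparisons of weights at unit cost.*

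*Proof.* The ordering is found in linear time (Tarjan and Yannakakis, 1984), and the forward phase is linear. Apply Lemma 6 in reverse order. Only the inner minimum of (5) needs care, since $Q_p$ can be much larger than $N^+(v)$.

Once $R_{p1}$ is known, arrange $Q_p$ in an array so that, whenever $2^j\le|Q_p|$, its first $2^j$ entries have the $2^j$ smallest values $R_{x1}$. Linear-time selection (Blum et al., 1973), applied to successively halved prefixes, does this in time $O(|Q_p|)$.

To evaluate (5), mark $N^+(v)$ and let $2^j$ be the least power of two greater than $|N^+(v)|$. Scan the first $\min(2^j,|Q_p|)$ entries. If $Q_p$ has an unmarked vertex, this prefix contains one of minimum value. Each vertex $v$ thus costs $O(1+|N^+(v)|)$ in total. ∎

## Conclusion

The number of dual solutions needed for complete filtering of an ideal formulation is bounded by a function of its degeneracy alone. This function is linear for totally unimodular formulations. In general its worst-case growth lies between $\Omega(d^3)$ and $\exp(O(\sqrt d\,\log^{3/2}d))$. We leave open whether it is polynomial for arbitrary costs.

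## Annex

*Proof of Lemma 4.* The proof is a variational form of the discrepancy method used by Lovett (2016) and Hunter et al. (2024). Its last step is due to Gavinsky and Lovett (2014).

We use Grothendieck's theorem in factorized form (see Pisier, 2012). Suppose that a real matrix $N$ satisfies $\sum_{i,j}f_iN_{ij}g_j\le\nu$ whenever $|f_i|,|g_j|\le1$. Then $N_{ij}=\xi_iN'_{ij}\zeta_j$ for some Euclidean unit vectors $\xi,\zeta$ and some matrix $N'$ of operator norm at most $2\nu$. Setting to zero the rows and columns of $N'$ where $\xi$ or $\zeta$ vanishes, we have $\operatorname{rank}N'=\operatorname{rank}N$. The Cauchy–Schwarz inequality then gives
$$\sum_{i,j}|N_{ij}|\le\|N'\|_F\le2\nu\sqrt{\operatorname{rank}N}.\tag{6}$$

*Choice of new measures.* Set $\varepsilon=1/(8k+8)$, $\lambda_i=1/(80\sigma_i)$ and
$$\varphi(x)=\int_0^x\frac{dt}{\varepsilon+\operatorname{dist}(t,\mathbb Z)}.$$
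For probability densities $p$ and $q$ relative to $\alpha_0$ and $\beta_0$, let $\bar m$ be the average of $M$ under $\alpha=p\alpha_0$ and $\beta=q\beta_0$. By compactness, we can choose $p$ and $q$ minimizing
$$\Phi=\varphi(\bar m)+\lambda_1\ln\mathbb E_{\alpha_0}p^2+\lambda_2\ln\mathbb E_{\beta_0}q^2.$$
The three terms are nonnegative, and $p=q=1$ gives $\Phi\le\varphi(6)=12\ln(4k+5)$. Hence
$$\mathbb E_{\alpha_0}p^2\le(4k+5)^{960\sigma_1},\qquad\mathbb E_{\beta_0}q^2\le(4k+5)^{960\sigma_2}.\tag{7}$$
From now on, $\mathbb E$ refers to $\alpha\times\beta$, and $\Delta=\varepsilon+\operatorname{dist}(\bar m,\mathbb Z)$.

*Optimality conditions.* Let $f$ and $g$ be functions of the row and of the column, with mean zero and values in $[-1,1]$. Replace $p,q$ by $p(1+sf)$ and $q(1+tg)$, for small real $s,t$. The average changes by
$$h=s\,\mathbb E[fM]+t\,\mathbb E[Mg]+st\,\mathbb E[fMg].$$
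The distance to $\mathbb Z$ is 1-Lipschitz, so $\varphi(\bar m+h)\le\varphi(\bar m)+h/\Delta+h^2/\Delta^2$ for $|h|\le\Delta/2$. Using $\ln(1+x)\le x$ and the minimality of $\Phi$, we get
$$0\le h/\Delta+h^2/\Delta^2+\lambda_1(2s\bar f+s^2)+\lambda_2(2t\bar g+t^2),$$
where $\bar f=\mathbb E_{\alpha_0}[p^2f]/\mathbb E_{\alpha_0}p^2\in[-1,1]$ and $\bar g$ is defined likewise. The terms linear in $s,t$ must vanish, so
$$|\mathbb E[fM]|\le2\lambda_1\Delta,\qquad|\mathbb E[Mg]|\le2\lambda_2\Delta.\tag{8}$$
The quadratic part must be nonnegative. By (8) and $\lambda_i\le1/8$, it is at most $st\,\mathbb E[fMg]/\Delta+2\lambda_1s^2+2\lambda_2t^2$. Therefore
$$|\mathbb E[fMg]|\le4\sqrt{\lambda_1\lambda_2}\,\Delta.\tag{9}$$

*The matrix is nearly constant.* Write $M=\bar m+M_1+M_2+M_3$, where $M_1$ and $M_2$ are the centred row and column averages. The doubly centred matrix $M_3$ has rank at most $k$.

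Any function with values in $[-1,1]$ is a constant plus twice a function of mean zero with values in $[-1,1]$. So (8) gives $\mathbb E|M_1|\le4\lambda_1\Delta$ and $\mathbb E|M_2|\le4\lambda_2\Delta$. In the same way, (9) gives $\mathbb E[fM_3g]\le16\sqrt{\lambda_1\lambda_2}\,\Delta$ for all $|f|,|g|\le1$. Applying (6) to $N_{ij}=\alpha_i(M_3)_{ij}\beta_j$, we obtain
$$\mathbb E|M-\bar m|\le\big(4\lambda_1+4\lambda_2+32\sqrt{k\lambda_1\lambda_2}\big)\Delta\le\Delta/2.$$
As $M$ is integral, the left side is at least $\operatorname{dist}(\bar m,\mathbb Z)=\Delta-\varepsilon$. Hence $\Delta\le2\varepsilon$. If $m_0$ is the integer nearest to $\bar m$, then
$$\Pr[M\ne m_0]\le\mathbb E|M-m_0|\le2\varepsilon.$$

*A constant submatrix.* Keep the rows in which the entries different from $m_0$ have $\beta$-measure at most $4\varepsilon$. By Markov's inequality, these rows have $\alpha$-measure at least $1/2$. The corresponding rows of $M-m_0$ are spanned by at most $k+1$ of them. Keep the columns on which these spanning rows all vanish. They have $\beta$-measure at least $1-4\varepsilon(k+1)=1/2$, and the resulting submatrix is constant.

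By the Cauchy–Schwarz inequality, a set of $\alpha$-measure at least $1/2$ has $\alpha_0$-measure at least $1/(4\mathbb E_{\alpha_0}p^2)$. The same holds for columns, and (7) completes the proof. ∎
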